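# Constant-factor rounding for multi-item lot-sizing with start-up costs and a common holding rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several items share one machine, and each production run incurs a start-up cost that depends only on its item. We introduce valid inequalities for this problem in the natural variables. Suppose that, in each period, the holding costs of the items differ by at most a factor $\rho$. Then the resulting linear program has integrality gap at most $49+\rho$ for the discrete lot-sizing and scheduling problem, and at most $98+\rho$ for arbitrary capacities. A deterministic polynomial algorithm attains these ratios. In contrast, the convex hulls of the single-item problems leave an unbounded gap, even without holding costs. As a special case we obtain a 50-approximation for offline weighted reordering buffer management, for which, to our knowledge, no constant ratio was known.

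**Key words:** Lot-Sizing, Start-up Costs, Valid Inequalities, Integrality Gap, Reordering Buffers.

**AMS Subject classification:** 90B, 90C, 68W.

## 1 Introduction

Single-item lot-sizing polytopes are studied largely because they give lower bounds for NP-hard problems in which many items compete for a machine. Barany et al. [2] described the convex hull of the uncapacitated single-item problem. Wolsey [20] extended their inequalities to the problem with start-up costs (ELSS), and van Hoesel, Wagelmans and Wolsey [12] completed its description with the $(l,R,S)$-inequalities. Capacitated models with start-ups were treated by Magnanti and Vachani [18], van Hoesel and Kolen [11] and Constantino [7]. This work leaves open which inequalities guarantee a good bound for the multi-item problem itself.

We consider this question for the multi-item lot-sizing problem with start-up costs (MLSS). Minimizing changeovers subject to delivery dates goes back to Glassey [9], and is NP-hard (Bruno and Downey [4]). Karmarkar and Schrage [15] and Fleischmann [8] studied models that include holding costs. The unit-capacity case of MLSS is Fleischmann's discrete lot-sizing and scheduling problem (DLSP). Constant approximation ratios are known for multi-item problems with one joint set-up cost per period (Levi et al. [16], Li [17]). Those models do not charge for changing between items.

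The strongest earlier guarantees known to us concern reordering buffer management, introduced by Räcke et al. [19]. After reversing time, its offline version is a special case of DLSP without holding costs. It is NP-hard (Chan et al. [6]). For equal start-up costs, Avigdor-Elgrabli and Rabani [1] obtained a constant ratio, which Im and Moseley [13] reduced to about 66.1. For item-dependent costs, Im and Moseley obtained the ratios $O(\log\log \kappa\omega)$ in [13] and $O(\log\log\log \kappa\omega)$ in [14]. Here $\kappa$ is the buffer size and $\omega$ is the ratio of the largest to the smallest start-up cost.

Our main result is that one class of inequalities, obtained by combining $(l,R,S)$-inequalities of different items, gives a constant integrality gap and a constant approximation ratio. The constant is 50 for DLSP and 99 for general capacities, provided that the items have a common holding rate, possibly zero or varying over time. Demands and item-dependent start-up costs are arbitrary. If the holding rates differ by a factor $\rho$, the constants increase by $\rho-1$.

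Two known techniques are used. Truncating coefficients, and separating only the inequalities needed for rounding, is the knapsack cover method of Carr et al. [5]. Im and Moseley [13, 14] applied such inequalities to buffers. One step of the rounding adapts the interval covering algorithm of Bar-Noy et al. [3]. The main new ingredient is the treatment of runs that are in progress at a given time. We show that a schedule can be rebuilt from its start-up periods alone, and that the runs in progress then reduce to ordinary interval covering.

Section 2 defines MLSS and the new inequalities. Section 3 contains the main theorem and the algorithm. Section 4 treats the single-item relaxation and two applications to sequencing. Section 5 gives some concluding remarks.

## 2 Formulation of MLSS: the $(k,l)$-inequalities

There are $n$ items and $T$ periods, and each period consists of consecutive *slots*. In a slot the machine is idle or produces one unit of one item, so all quantities are measured in machine time. A *schedule* is an assignment of the slots that meets each demand by the end of its period, with no initial or final stock.

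A *run* is a maximal set of consecutive slots assigned to the same item. It may extend over several periods, and an idle slot ends it. MLSS asks for a schedule with minimum start-up and holding costs. DLSP is the case in which every period has one slot.

Parameters (all nonnegative integers):

- $c_t\ge 1$: the number of slots in period $t$;
- $d^i_t$: the demand for item $i$ in period $t$;
- $g_i$: the cost of starting a run of item $i$;
- $h^i_t$: the cost of holding a unit of item $i$ at the end of period $t$.

Variables:

- $x^i_t$: the production of item $i$ in period $t$;
- $z^i_t$: the number of runs of item $i$ that start in period $t$;
- $I^i_t$: the stock of item $i$ at the end of period $t$.

We write $d^i_{s,t}=\sum_{u=s}^t d^i_u$ and $c_{s,t}=\sum_{u=s}^t c_u$, with empty sums equal to zero. An omitted item index means summation over the items, so $I_t$ is the total stock. *Time $t$* is the end of period $t$, for $0\le t\le T$. We assume that $d_{1,t}\le c_{1,t}$ for all $t$, so that a schedule exists.

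We start from the following relaxation, in which $z$ is not yet linked to $x$.

$$\min\ \sum_{i,t}\,(g_i z^i_t+h^i_tI^i_t) \tag{1}$$

$$I^i_{t-1}+x^i_t=d^i_t+I^i_t,\qquad I^i_0=I^i_T=0\qquad(\text{all } i,t) \tag{2}$$

$$\sum_i x^i_t\le c_t\qquad(\text{all } t) \tag{3}$$

$$x,z,I\ge 0. \tag{4}$$

A run that starts in period $\sigma$ can force stock at time $t$ in two ways. If it is the item's next run, the demand until $\sigma$ must be in stock. If it is in progress, its surplus production must be in stock. Accordingly, define

$$\lambda^i(\sigma,t)=\begin{cases} d^i_{t+1,\sigma-1}&\text{if } t<\sigma\le T,\\[2pt] \max_{\sigma\le u\le t}\,(c_{u+1,t}-d^i_{u+1,t})&\text{if } 1\le\sigma\le t,\end{cases} \tag{5}$$

and $\lambda^i(0,t)=\infty$. These numbers are nonnegative, and they are nonincreasing in $\sigma$ for $0\le\sigma\le t$. Moreover,

$$\lambda^i(\sigma,t)\ge\lambda^i(\sigma,t-1)+c_t-d^i_t\qquad(1\le\sigma<t). \tag{6}$$

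Take times $0\le s\le t\le T$, an integer $K\ge0$, and for every item two integers $0\le k_i\le t\le l_i\le T$. Put

$$\Delta=\sum_i d^i_{s+1,l_i}-c_{s+1,t}-K,\qquad \delta=\Delta-\max_i\big(d^i_{t+1,l_i}-\lambda^i(k_i,t)\big)^+,$$

where $a^+=\max\{a,0\}$. If $\delta>0$, the corresponding *$(k,l)$-inequality* is

$$\sum_i\ \sum_{\sigma=k_i+1}^{t}z^i_\sigma\;+\;\sum_i\ \sum_{\sigma=t+1}^{l_i}\min\Big\{1,\frac{d^i_{\sigma,l_i}}{\delta}\Big\}z^i_\sigma\;+\;\frac{I_s}{K+1}\;\ge\;1. \tag{7}$$

Since $\delta>0$ implies $K<d_{1,T}$, the class is finite and its members have polynomial encoding length.

For a single item with set-up variables $y$, the $(l,R,S)$-inequality of [12] with $S=\{t+1,\dots,l\}$ and $R=\{t+1\}$ reads

$$I_t+d_{t+1,l}\,y_{t+1}+\sum_{\sigma=t+2}^{l}d_{\sigma,l}\,z_\sigma\ge d_{t+1,l}.$$

Inequality (7) adds such bounds over the items and limits the total stock by the available capacity. It then uses the fact that only one run can be in progress, and truncates the coefficients.

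EXAMPLE: Let $T=9$ and all $c_t=1$. Each of three items has unit demands in periods 5, 7 and 9. Take $s=K=0$, $t=k_i=5$ and $l_i=9$. Then $\Delta=4$ and $\delta=2$, and (7) becomes

$$\sum_{i=1}^3\big(z^i_6+z^i_7+\tfrac12z^i_8+\tfrac12z^i_9\big)\ge1 .$$

The schedule $1,1,2,2,3,3,3,1,2$ satisfies it with equality.

**Lemma 1** *Every schedule satisfies the $(k,l)$-inequalities.*

**Proof** All terms of (7) are nonnegative.

**Case 1:** $I_s\ge K+1$, or some item $i$ starts a run in one of the periods $k_i+1,\dots,t$. Then one term is at least 1.

**Case 2:** Neither holds. Then $I_t\le K+c_{s+1,t}-d_{s+1,t}$, and hence

$$\sum_i\,(d^i_{t+1,l_i}-I^i_t)\ge\Delta .$$

At most one item $j$ has a run containing both the last slot of period $t$ and the first slot of period $t+1$. Such a run starts no later than period $k_j$, so it fills periods $k_j+1,\dots,t$. Therefore $I^j_t\ge\lambda^j(k_j,t)$, and the term of item $j$ is at most $\Delta-\delta$. Whether or not $j$ exists, the remaining terms add up to at least $\delta$.

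Consider a remaining item $i$ with a positive term. Its first production after time $t$ starts a run, in some period $\sigma\le l_i$. Since $I^i_t\ge d^i_{t+1,\sigma-1}$, its term is at most $d^i_{\sigma,l_i}$. Thus the second double sum in (7) is at least 1. $\square$

## 3 Integrality gap and separation for the $(k,l)$-inequalities

Let $\Gamma=49$ if all $c_t=1$, and $\Gamma=98$ otherwise. Our main result is the following.

**Theorem 2** *Suppose that $h^i_t\le\rho\,h^j_t$ for all $i,j,t$, where $\rho\ge1$ is rational. Then the optimal value of MLSS is at most $\Gamma+\rho$ times the value of the linear program (1)–(4), (7). A schedule within a factor $\Gamma+\rho$ of the optimum can be found in deterministic polynomial time.*

It is derived from a rounding theorem that makes no assumption on the holding costs.

**Theorem 3** *Given a rational $\alpha>1$ and a rational point $(x,z,I)$ satisfying (2)–(4), one can find in polynomial time either a violated $(k,l)$-inequality, or a schedule such that*

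1. *its total stock at each time $t$ is at most $\alpha I_t$;*
2. *its start-up cost is at most $\Gamma\frac{\alpha}{\alpha-1}\sum_{i,t}g_iz^i_t$.*

We first show that it suffices to choose start-up periods. These need not be compatible with each other, and the final schedule may start its runs elsewhere. For a set $\Sigma_i\subseteq\{1,\dots,T\}$, define the *nominal stock*

$$J^i_t=\min\Big\{d^i_{t+1,T},\ \min_{\sigma\in\Sigma_i}\lambda^i(\sigma,t)\Big\}.$$

**Lemma 4** *Let $U_0=0,U_1,\dots,U_T$ be integers such that*

$$U_t\le U_{t-1}+c_t-d_t\qquad(1\le t\le T). \tag{8}$$

*If $\sum_iJ^i_t\le U_t$ for $0\le t\le T$, then one can construct in polynomial time a schedule with total stock at most $U_t$ at each time $t$, and with at most $2|\Sigma_i|$ runs of item $i$. If all $c_t=1$, it has at most $|\Sigma_i|$ runs of item $i$.*

**Proof** Put $A^i_t=d^i_{t+1,T}-J^i_t$. This will limit the production of item $i$ after time $t$. It is the maximum of 0 and the numbers

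$$a_\sigma(t)=d^i_{t+1,T}-\lambda^i(\sigma,t)\qquad(\sigma\in\Sigma_i).$$

By (5) and (6),

$$a_\sigma(t-1)\ge a_\sigma(t)+c_t\quad(\sigma<t),\qquad\quad a_\sigma(t-1)=d^i_{\sigma,T}\ge a_\sigma(t)\quad(\sigma\ge t). \tag{9}$$

Hence $A^i_t$ is nonincreasing in $t$, and $A^i_T=0$.

Fill the slots from the last to the first. An item $i$ is *eligible* for a slot of period $t$ if fewer than $A^i_{t-1}$ of its units have been placed so far. Keep the item of the following slot if it is eligible. Otherwise take any eligible item, and leave the slot idle if there is none. At most $A^i_t\le d^i_{t+1,T}$ units of item $i$ are placed after time $t$. Thus the stocks $\hat I^i_t$, computed backwards from $\hat I^i_T=0$, are nonnegative.

We prove $\hat I_t\le U_t$ by backward induction. It holds for $t=T$, since $U_T\ge\sum_iJ^i_T=0$. If period $t$ has an idle slot, every item has reached its limit, so $\hat I_{t-1}=\sum_iJ^i_{t-1}\le U_{t-1}$. Otherwise $\hat I_{t-1}=\hat I_t+d_t-c_t\le U_{t-1}$, by (8). In particular $\hat I_0=0$, so we have a schedule.

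To count the runs of item $i$, let $\Lambda=\{0\}\cup\{d^i_{\sigma,T}:\sigma\in\Sigma_i\}$. Label each run with the number of units of item $i$ produced in it or later. The labels are positive and distinct, so at most $|\Sigma_i|$ of them belong to $\Lambda$.

Consider a run with a label $p\notin\Lambda$. It does not contain the first slot of the horizon, for then $p=d^i_{1,T}=A^i_0\in\Lambda$. Let the slot preceding the run lie in period $t$. Item $i$ was not eligible for that slot, and so

$$p=A^i_{t-1}\le A^i_t+c_t-1 .$$

By (9), the maximum defining $A^i_t$ is not attained by any $\sigma<t$. Also $t\notin\Sigma_i$, since otherwise $p=d^i_{t,T}\in\Lambda$. It follows that $A^i_t\in\Lambda$, and thus $A^i_t<A^i_{t-1}$.

This is impossible if $c_t=1$. In general, the monotone sequence $A^i_T,\dots,A^i_0$ leaves each value of $\Lambda$ at most once, and it never exceeds the largest one. Hence there are at most $|\Sigma_i|$ such runs.

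Finally, the slots can be filled in batches that end at the boundary of a run or of a period. This takes polynomial time. $\square$

**Proof of Theorem 3** Put

$$w^i_\sigma=\frac{\alpha}{\alpha-1}\,z^i_\sigma,\qquad W=\sum_{i,\sigma}g_iw^i_\sigma .$$

The *pair* $(i,\sigma)$ has *weight* $w^i_\sigma$ and cost $g_i$. Selecting it means putting $\sigma$ in $\Sigma_i$. Unless a violated inequality is found, we select pairs of total cost at most $49W$ that satisfy the hypothesis of Lemma 4.

**Choice of $U$:** Let $K_s=\lfloor\alpha I_s\rfloor$ and

$$U_t=\min_{0\le s\le t}\,(K_s+c_{s+1,t}-d_{s+1,t}). \tag{10}$$

Then $U_0=0$, condition (8) holds, and $U_t\le\alpha I_t$.

**Choice of the basic pairs:** For each item, scan the periods in increasing order and accumulate their weights. Whenever the sum reaches $1/10$ or more, select the current pair, call it *basic*, and reset the sum to zero. The basic pairs cost at most $10W$. A *block* of an item is a maximal set of consecutive nonbasic periods. Each block has weight less than $1/10$.

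For a time $t$, let $b^i_t$ be the last basic period of item $i$ that is at most $t$, or 0 if there is none. Let $l^i_t+1$ be its first basic period after $t$, or $T+1$ if there is none. Define

$$r^i_t=d^i_{t+1,\,l^i_t},\qquad \Delta_t=\sum_ir^i_t-U_t .$$

With the basic pairs selected, $J^i_t\le r^i_t$. We say that item $i$ *saves* $r^i_t-J^i_t$ at time $t$. We need a total saving of at least $\Delta_t$ at every time $t$. If $(i,\sigma)$ is selected, item $i$ saves at least $r^i_t-\lambda^i(\sigma,t)$.

Call $(i,\sigma)$ *strong at $t$* if

$$b^i_t\le\sigma\le t\qquad\text{and}\qquad r^i_t-\lambda^i(\sigma,t)\ge\Delta_t/2 .$$

In particular, $(i,0)$ is never strong. We use two properties.

(a) If $(i,\sigma)$ is strong at $t$ and $\sigma\le\sigma'\le t$, then $(i,\sigma')$ is strong at $t$. This follows from the monotonicity of $\lambda^i$.

(b) The times at which $(i,\sigma)$ is strong form an interval that begins at $\sigma$, or the empty set. To see this, let the pair be strong at $t>\sigma$. Then $t$ is not basic for item $i$, so $r^i_{t-1}=r^i_t+d^i_t$. By (6),

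$$r^i_{t-1}-\lambda^i(\sigma,t-1)\ge r^i_t-\lambda^i(\sigma,t)+c_t .$$

For every item $j$ we have $r^j_{t-1}\le r^j_t+d^j_t$, and so (8) gives $\Delta_{t-1}\le\Delta_t+c_t$. Hence the pair is strong at $t-1$.

**Choice of the inequalities:** Call a time $t$ *open* if the basic pairs alone save less than $\Delta_t$. Only open times need further attention. Item $i$ *leads* at $t$ if $(i,b^i_t)$ is strong at $t$. At an open time we have $\Delta_t>0$, and at most one item leads. Put

$$\delta_t=\begin{cases}\Delta_t-\big(r^j_t-\lambda^j(b^j_t,t)\big)&\text{if item } j\text{ leads},\\ \Delta_t/2&\text{if no item leads.}\end{cases}$$

Then $0<\delta_t\le\Delta_t/2$. Either of the following guarantees the required saving at $t$.

(i) Two selected pairs of different items are strong at $t$.

(ii) The items that do not lead at $t$ together save at least $2\delta_t$.

For an open time $t$, let $s$ attain the minimum in (10), and take $K=K_s$ and $l_i=l^i_t$. For a leading item take $k_i=b^i_t$. For any other item, let $k_i$ be the largest $k\in\{b^i_t,\dots,t\}$ such that $(i,k)$ is not strong at $t$. These choices give $\Delta=\Delta_t$ and $\delta\ge\delta_t>0$, so they define a $(k,l)$-inequality.

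If one of these inequalities is violated, we return it and stop. Otherwise, since $I_s/(K_s+1)<1/\alpha$, every open time satisfies

$$\sum_i\ \sum_{\sigma=k_i+1}^{t}w^i_\sigma\;+\;\sum_i\ \sum_{\sigma=t+1}^{l_i}\min\Big\{1,\frac{d^i_{\sigma,l_i}}{\delta_t}\Big\}w^i_\sigma\;\ge\;1. \tag{11}$$

By (a) and the choice of $k_i$, all pairs in the first double sum are nonbasic and strong at $t$. The pairs of one item in (11) lie in one block, so each item contributes less than $1/10$. We divide the open times into two classes.

**Case 1:** The open times at which the first double sum in (11) is at least $3/10$.

We establish (i) at all these times. Associate with each nonbasic pair its interval from (b). The weights multiplied by $10/3$ form a fractional cover of the times in question. Interval matrices are totally unimodular, so we can find an integral cover of cost at most $10W/3$.

Replace each pair in this cover by a nonbasic pair of the same item whose interval contains the old one, and is maximal under inclusion among that item's intervals. The cost does not increase. Select the resulting pairs.

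Now trim the interval of every nonbasic pair by deleting from it the intervals just selected for the same item. What remains is an interval, possibly empty. Indeed, a selected interval lying between two remaining times would not be maximal.

Consider a time of Case 1 that is covered by only one item $j$ so far. It belongs to no trimmed interval of item $j$, and it has not been deleted from an interval of any other item. So the trimmed intervals containing it have weight at least $3/10-1/10=1/5$. We can therefore cover all such times by trimmed intervals at a cost of at most $5W$. Selecting these pairs gives (i).

The total cost of Case 1 is at most $25W/3$.

**Case 2:** The remaining open times.

We establish (ii) at all these times. Write $N_t=2\delta_t$. The items that do not lead contribute at least $1-3/10-1/10=3/5$ to the second double sum in (11).

First we thin out each block $\{b+1,\dots,l\}$ of each item $i$. Give a pair $v=(i,\sigma)$ of the block the *size* $q_v=d^i_{\sigma,l}$. Scan $\sigma=l,l-1,\dots,b+1$. Retain the first pair of positive size, and thereafter each pair whose size is at least $3/2$ times that of the last retained pair. Every other pair of positive size passes its weight to the last retained pair. Denote the new weights of the retained pairs by $\bar w_v$, and their costs by $g_v$. Then $\sum_vg_v\bar w_v\le W$.

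A retained pair $(i,\sigma)$ of this block is *active* at $t$ if $b\le t<\sigma$ and item $i$ does not lead at $t$. If an active pair is selected, its item saves at least the size of the pair. By (b), the active times have the form $\{f,\dots,\sigma-1\}$, where $f$ depends only on the block. Pairs from different blocks of one item are never active together.

Weight has only moved to later pairs in the same block, whose size is at least $2/3$ of the original size. Thus at each time $t$ of Case 2,

$$\sum_{v\text{ active at }t}\bar w_v\min\{N_t/3,\ q_v\}\ \ge\ N_t/5. \tag{12}$$

For a set $X$ of retained pairs, let $e_i(X,t)$ be the largest size of a pair of item $i$ in $X$ that is active at $t$, or 0 if there is none. The *shortfall* at $t$ is $N_t-\sum_ie_i(X,t)$. Call $X$ *sufficient* if no time of Case 2 has a positive shortfall. Selecting a sufficient set gives (ii).

Start with $X=\emptyset$. As long as $X$ is not sufficient, take a time $t^*$ of Case 2 with maximum shortfall $M$. For a retained pair $v$ of item $i$, put

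$$u_v=\begin{cases}(q_v-e_i(X,t^*))^+&\text{if } v\text{ is active at }t^*,\\0&\text{otherwise,}\end{cases}\qquad\quad\gamma_v=\min\{M,u_v\}.$$

Charge $\pi\gamma_v$ to every retained pair $v$, where $\pi\ge0$ is as large as possible such that no accumulated charge exceeds the cost $g_v$. Add to $X$ one pair with $\gamma_v>0$ whose cost is now fully charged. Such a pair exists by Claim A below.

When $X$ has become sufficient, inspect its pairs in the reverse order of their addition, and delete each one that is not needed for sufficiency. Let $X^*$ be the result.

**Claim A:** In each iteration, $\sum_v\bar w_v\gamma_v\ge M/5$.

Write $N=N_{t^*}$, so that $0<M\le N$. The active pairs of one item have weight less than $1/10$, and $\sum_ie_i(X,t^*)=N-M$. Hence (12) gives

$$\sum_v\bar w_v\min\{N/3,u_v\}\ \ge\ \frac N5-\frac{N-M}{10}\ =\ \frac{N+M}{10}.$$

If $M\ge N/3$, then $\gamma_v\ge\min\{N/3,u_v\}$, and the claim follows from $N\ge M$. Otherwise $\gamma_v\ge(3M/N)\min\{N/3,u_v\}$, and so $\sum_v\bar w_v\gamma_v\ge3M/10$.

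**Claim B:** In each iteration, $\sum_{v\in X^*}\gamma_v\le6M$.

Let $X$ be the set at the start of the iteration, and let $Y=\{v\in X^*:\gamma_v>0\}$. The pairs in $Y$ were added after those in $X$. By the deletion rule,

$$(X\cup X^*)\setminus\{v\}\ \text{ is not sufficient, for every } v\in Y. \tag{13}$$

For $Z\subseteq Y$, let $\varphi(Z)$ be the sum, over the items occurring in $Z$, of the largest $u_v$ of that item in $Z$. We construct two subsets of $Y$, one for each side of $t^*$.

*Times from $t^*$ on.* Order $Y$ by decreasing period. Let $Z_1$ be the shortest initial segment with $\varphi(Z_1)\ge M$, or all of $Y$ if there is none.

The pairs of one item in $Y$ lie in one block, so their values $u_v$ grow by factors of at least $3/2$. Consequently $\sum_{v\in Z}u_v\le3\varphi(Z)$ for all $Z\subseteq Y$. Applying this to $Z_1$ without its last pair gives $\sum_{v\in Z_1}\gamma_v\le4M$.

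Suppose that $v\in Y\setminus Z_1$ is active at a time $t\ge t^*$ of Case 2. Then $\varphi(Z_1)\ge M$, and all of $Z_1$ is active at $t$. For an item $i$ occurring in $Z_1$, every pair active at $t$ is also active at $t^*$, so $e_i(X,t)\le e_i(X,t^*)$. Adding $Z_1$ to $X$ therefore reduces the shortfall at $t$ by at least $M$. Since $M$ is the maximum shortfall, $v$ is not needed at $t$.

*Times before $t^*$.* Consider an item $i$ occurring in $Y$, and the block containing its pairs in $Y$. Let $f_i$ be the maximum of the block's number $f$ and all periods $\sigma\le t^*$ of the block with $(i,\sigma)\in X$. Such pairs of $X$ have larger size than every pair of item $i$ in $Y$. So at a time $t<f_i$, the pairs of item $i$ in $Y$ add nothing to $X$. For $f_i\le t\le t^*$ they are all active, and $e_i(X,t)=e_i(X,t^*)$.

List the largest pair of each item in $Y$, by increasing $f_i$. Let $Z_2$ be the shortest initial segment with $\varphi(Z_2)\ge M$, or the whole list if there is none. Then $\sum_{v\in Z_2}\gamma_v\le2M$.

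Take $v\in Y\setminus Z_2$, of item $i$, and a time $t$ of Case 2 with $f_i\le t<t^*$. If $v$ is not on the list, a larger pair of the same item in $Y$ is active at $t$. If it is on the list, then adding $Z_2$ to $X$ reduces the shortfall at $t$ by $\varphi(Z_2)\ge M$. In both situations $v$ is not needed at $t$.

A pair of $Y$ outside $Z_1\cup Z_2$ would thus contradict (13). Hence $Y=Z_1\cup Z_2$, which proves Claim B.

Every pair in $X^*$ is fully charged. With sums taken over the iterations, the two claims give

$$\sum_{v\in X^*}g_v\ \le\ 6\sum\pi M\ \le\ 30\sum_v\bar w_v\sum\pi\gamma_v\ \le\ 30\sum_v\bar w_vg_v\ \le\ 30W .$$

There are at most $nT$ iterations. The values $\pi$ solve a triangular linear system with entries of polynomial size, so they have polynomial size too. This completes Case 2.

The selected pairs cost at most $(10+25/3+30)W\le49W$, and they save at least $\Delta_t$ at every time $t$. Lemma 4 now gives the schedule. $\square$

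**Separation and the proof of Theorem 2.**

Take $\alpha=1+\Gamma/\rho$. Then

$$\Gamma\frac{\alpha}{\alpha-1}=\alpha\rho=\Gamma+\rho .$$

The schedule of Theorem 3 has holding cost at most

$$\sum_t\big(\max_ih^i_t\big)\,\alpha I_t\ \le\ \alpha\rho\sum_{i,t}h^i_tI^i_t .$$

Its total cost is therefore at most $\Gamma+\rho$ times that of $(x,z,I)$. Applied to an optimal solution of (1)–(4), (7), this proves the bound on the gap.

For the algorithm we need not separate the entire class (7). Given an integer $V\ge0$, let $Q_V$ be the set of solutions of (2)–(4), (7) with cost at most $V$. Given a separation oracle, the ellipsoid method finds a point of such a rational polyhedron, or proves it empty, in polynomial time [10, Chapter 6].

We answer each oracle query by checking (2)–(4) and the cost bound, and then applying Theorem 3. This gives either a correct separating inequality, or a schedule of cost at most $(\Gamma+\rho)V$, in which case we stop. If the method ends with a point of $Q_V$, Theorem 3 turns that point into such a schedule.

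Binary search now produces an integer $V$ for which a schedule of cost at most $(\Gamma+\rho)V$ has been found, and for which $V=0$ or $Q_{V-1}$ is empty. By Lemma 1 and the integrality of the costs, every schedule costs at least $V$. $\square$

## 4 The single-item relaxation and two sequencing problems

For DLSP, the *single-item relaxation* consists of (3) and the requirement that each $(x^i,z^i,I^i)$ lies in the convex hull of the schedules of item $i$ alone. It implies every valid single-item inequality, including the $(l,R,S)$-inequalities with $y=x$. The need to strengthen the standard relaxation of the weighted buffer problem was recognized by Im and Moseley [13, 14]. For completeness, we give a direct example in the present setting.

**Theorem 5** *The single-item relaxation of DLSP has integrality gap $\Omega(\log T/\log\log T)$, even with two items and no holding costs.*

**Proof** Let $g_1=1$ and $g_2=0$. For $m\ge2$ and $1\le j\le m$, put $L_j=(2m)^j$ and $L_{<j}=\sum_{u<j}L_u$, and let $L=\sum_jL_j$. Note that $L_{<j}<L_j/m$. The horizon consists of the segments $F,G_m,H_m,\dots,G_1,H_1$, in this order. Demands occur in the last period of a segment, as follows.

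| Segment | Length | Demand for item 1 | Demand for item 2 |
|---|---|---|---|
| $F$ | $L$ | $0$ | $L/m$ |
| $G_j$ | $2L_j$ | $0$ | $2L_j$ |
| $H_j$ | $L_j$ | $L_j$ | $(1-1/m)L_j$ |

The total demand equals $T=4L\le8(2m)^m$, so no schedule has an idle slot.

For item 1, consider the $m$ plans that produce throughout one segment $H_j$ and in the first $L-L_j$ periods of $F$. Each has two runs. Take their average, and put $x^2_t=1-x^1_t$. In every segment, $x^2$ sums to the integer demand for item 2. It is therefore a convex combination of plans for that item. So the instance is feasible, and the relaxation has value at most 2.

Now consider a schedule. From the start of $H_j$ onwards, the number of slots exceeds the demand for item 2 by at least $L_j/m$. These slots must go to item 1, of which at most $L_{<j}$ units can be produced after $H_j$. Hence item 1 is produced in every $H_j$.

No run of item 1 contains $G_j$, because the demand for that item from $G_j$ onwards is $L_j+L_{<j}<2L_j$. Thus every schedule costs at least $m$, and the gap is at least $m/2$. $\square$

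In *weighted reordering buffer management*, a sequence of $T$ coloured elements passes through a buffer of size $\kappa$. The possible output orders are those in which, for every $a$, the $a$-th input element has position at least $a-\kappa+1$. Each maximal string of colour $i$ in the output costs $g_i$.

**Corollary 6** *Offline weighted reordering buffer management has a deterministic polynomial 50-approximation algorithm.*

**Proof** Regard colours as items and output position $j$ as period $T+1-j$, with one slot per period. The $a$-th input element becomes a unit demand in period $\min\{T,\,T+\kappa-a\}$. Every output order gives a schedule of the same cost. Conversely, a schedule has no idle slot, and matching each item's units to its demands in time order gives an output order of the same cost. Apply Theorem 2 with $h=0$ and $\rho=1$. $\square$

The second application is the sequencing problem of Bruno and Downey [4] with changeover costs and no set-up times. Jobs have positive integer processing times and deadlines, given in binary. They belong to classes, are available at time 0, and must be processed on one machine without preemption. Each maximal sequence of consecutive jobs of class $i$ costs $g_i$.

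**Corollary 7** *If all deadlines can be met, then a sequence that meets them and costs at most 99 times the minimum can be found in polynomial time.*

**Proof** Let the distinct deadlines be the ends of the periods, let the processing times be the demands, and take $h=0$. A feasible sequence gives a schedule of the same cost.

Conversely, given a schedule, assign each class's slots to its jobs in order of deadline. Then process the jobs in order of completion, without preemption or idle time. No job finishes later than before. Jobs completed in the same run become consecutive, so the cost does not increase. Apply Theorem 2. $\square$

## 5 Concluding remarks

Complete descriptions of the single-item polytopes do not bound the integrality gap of the multi-item problem with start-up costs. The $(k,l)$-inequalities do, when the holding rates of the items are within a bounded ratio. At most $T+1$ of them have to be checked at a fractional point, and either one is violated or the point can be rounded. We have not tried to optimize the constants or tested the inequalities computationally.

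Two restrictions remain. The guarantee depends on $\rho$, because the rounding controls the total stock and not its division over the items. Also, start-up costs may not depend on the period or on the preceding item, because Lemma 4 moves and reorders runs. We leave open whether DLSP has a constant approximation ratio for arbitrary item-dependent holding costs.
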